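# Multicast Beamforming for Receivers in a Ball: Exactness, Approximation, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-antenna transmitter sends a common message to finitely many receivers, whose channel vectors lie in a ball of relative radius $\rho<1$ about a known nominal channel. We determine how the complexity of minimum-power beamforming depends on $\rho$. For $\rho\le1/\sqrt2$, semidefinite relaxation (SDR) is exact, for any number of antennas and receivers. For every fixed larger $\rho$, the problem is NP-hard even with equal Signal-to-Noise Ratio (SNR) targets, and its approximability depends on the targets. With arbitrary targets, a deterministic rounding of the relaxation attains the ratio $\rho^2/(1-\rho^2)$, and attaining any smaller constant is NP-hard. With equal targets, that is, for max-min fair beamforming, there is a fully polynomial-time approximation scheme for every fixed $\rho<1$. At constant accuracy, its running time is exponential only in $(1-\rho)^{-2}$, and the order of this exponent is optimal under the Exponential Time Hypothesis.

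**Keywords:** Multicasting, downlink beamforming, semidefinite relaxation, duality gap, approximation schemes, NP-hardness

## I. Introduction

Suppose that an antenna array serves a group of subscribers with similar channels, for instance because they share a dominant propagation path. A simple model places every channel vector in a ball around a nominal one. If the whole ball must be served, beamformer design is a convex problem [2]. An actual group occupies only finitely many points of the ball, and serving just those points can take far less power.

Sidiropoulos, Davidson and Luo [1, Sec. II-A] observed that the convex reformulation for a ball is unavailable for finitely many receivers. They went on to treat arbitrary channels, proving NP-hardness and proposing semidefinite relaxation (SDR). We ask about the case in between: *how hard is it to serve finitely many receivers that do lie in a ball?*

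Table I gives the answer. Tractability ends at relative radius $\rho=1/\sqrt2$. Beyond this radius, the two formulations in [1] behave differently. The Quality of Service (QoS) problem, with arbitrary SNR targets, has a sharp approximation threshold, which SDR attains. The max-min fair problem can be approximated arbitrarily well, although its worst-case SDR gap is unbounded as $\rho\to1$.

**TABLE I.** Complexity for fixed $\rho$. Here $\epsilon$ is the relative accuracy, and polynomial factors in the input size are omitted.

| | $\rho\le1/\sqrt2$ | $1/\sqrt2<\rho<1$ |
|---|---|---|
| Equal targets | SDR is exact; time $\mathrm{poly}(\log\frac1\epsilon)$ | NP-hard; time $\mathrm{poly}(\frac1\epsilon)$ |
| Arbitrary targets | SDR is exact; time $\mathrm{poly}(\log\frac1\epsilon)$ | SDR attains the ratio $\frac{\rho^2}{1-\rho^2}$; any smaller constant is NP-hard |

The approximation scheme also applies to arbitrary channels. It solves $(2/\epsilon)^{O(R)}$ semidefinite programs, where $R$ is the optimal multicast power divided by the power needed to serve the easiest receiver alone. This count has no further dependence on the numbers of antennas and receivers.

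*Organization:* Section II states the problem and the approximation threshold, and reviews earlier work. Section III analyzes the relaxation. Section IV turns to max-min fairness, and Section V develops the approximation scheme. Section VI covers multipath channels, and Section VII concludes. The proofs are in the Appendices.

*Notation:* Vectors and matrices are boldface, $(\cdot)^H$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean norm, and $j=\sqrt{-1}$. The $\mathbf e_k$ are coordinate vectors. The eigenvalues of a Hermitian matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The optimal value of a problem is $\beta(\cdot)$.

## II. Data Model and Problem Statement

There are $N\ge2$ transmit antennas and $M$ single-antenna receivers, each with unit noise variance. Receiver $i$ has channel $\mathbf h_i\in\mathbb C^N$ and SNR target $c_i>0$. The QoS problem is

$$\mathcal Q:\qquad\min_{\mathbf w\in\mathbb C^N}\|\mathbf w\|^2\quad\textit{subject to: }|\mathbf h_i^H\mathbf w|^2\ge c_i,\quad i=1,\dots,M.$$

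An instance has *radius* $\rho\in(0,1)$ if it comes with a nominal channel $\mathbf u\ne\mathbf 0$ such that

$$\|\mathbf h_i-\mathbf u\|\le\rho\|\mathbf u\|\quad\text{for all }i.$$

We normalize $\|\mathbf u\|=1$ and put

$$\tau:=\frac{\rho^2}{1-\rho^2}.$$

Thus $\tau\le1$ exactly when $\rho\le1/\sqrt2$.

The distance from $\mathbf u$ to the complex line spanned by $\mathbf h_i$ is at most $\rho$, so

$$|\mathbf u^H\mathbf h_i|^2\ge(1-\rho^2)\|\mathbf h_i\|^2.\tag{1}$$

Conversely, since $\rho^4+(1-\rho^2)^2\tau=\rho^2$,

$$\mathbf y\perp\mathbf u,\quad\|\mathbf y\|^2\le\tau\quad\Longrightarrow\quad\|(1-\rho^2)(\mathbf u+\mathbf y)-\mathbf u\|\le\rho,\tag{2}$$

with strict inequality when $\|\mathbf y\|^2<\tau$.

An *$\alpha$-approximation* is a feasible $\mathbf w$ with $\|\mathbf w\|^2\le\alpha\beta(\mathcal Q)$. By (1) and the bound $\beta(\mathcal Q)\ge\max_ic_i/\|\mathbf h_i\|^2$, pointing the beam along $\mathbf u$ gives a $(1+\tau)$-approximation. Our first result, proved in Appendix I, limits how far this can be improved.

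**Claim 1:** Fix $\rho\in(1/\sqrt2,1)$ and $1\le\alpha<\tau$. Finding an $\alpha$-approximation for instances of radius $\rho$ is NP-hard.

All our hardness results use data with rational real and imaginary parts.

### A. Review of Related Work

For unrestricted complex channels, the worst-case SDR ratio is of order $M$ [3]. A constant ratio is known when the entries of the channels have limited phase spread [1], [3]. That hypothesis differs from ours, under which the components orthogonal to $\mathbf u$ have arbitrary phases.

SDR is exact for three receivers [4], for far-field uniform linear arrays [5], and for certain problems with acyclic sparsity [6]. There are also general results on the persistence of exactness under small perturbations [7]. The condition obtained here is an explicit, best possible radius, independent of $M$ and $N$.

Among global methods, the branch-and-bound algorithm of [8] partitions the phases of the received signals, and its worst-case bound is exponential in $M$. The closest antecedent of our approximation scheme is due to Karnin *et al.* [9]. They solve the real-valued problem exactly in randomized time $M^{O(R)}$ by guessing the signs of the responses; $R$ is the inverse square of their margin. They also give a conditional lower bound on the exponential dependence on $R$. Our scheme is approximate, but it handles continuous phases and removes $M$ from the base of the exponential.

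Several proof ideas come from elsewhere:

- The rounding in Section III uses a multiplier in the manner of the S-procedure.
- Rounding a relaxation to its mean when its covariance is small is familiar from sum-of-squares algorithms, e.g., [10].
- Winding numbers on discrete tori are used to prove hardness of graph colouring problems in [11].
- Encoding many binary choices in one concave square is due to Pardalos and Vavasis [12].

## III. Relaxation

The relaxation proposed in [1] is

$$\mathcal Q_r:\qquad\min_{\mathbf X\succeq\mathbf 0}\operatorname{tr}\mathbf X\quad\textit{subject to: }\mathbf h_i^H\mathbf X\mathbf h_i\ge c_i,\quad i=1,\dots,M.$$

Define $\mathbf J:=(1+\tau)\mathbf u\mathbf u^H-\mathbf I$. By (1), $\mathbf h_i^H\mathbf J\mathbf h_i\ge0$, so adding a positive multiple of $\mathbf J$ to $\mathbf X$ hurts no receiver. We add just enough to bring the second eigenvalue to zero.

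**Claim 2:** Let $\mathbf X$ be feasible for $\mathcal Q_r$ in an instance of radius $\rho$. There is a $t\in[0,\lambda_1(\mathbf X)]$ with $\lambda_2(\mathbf X+t\mathbf J)=0$. A principal eigenvector $\mathbf w$ of $\mathbf X+t\mathbf J$, scaled so that $\|\mathbf w\|^2=\lambda_1(\mathbf X+t\mathbf J)$, is feasible for $\mathcal Q$ and satisfies

$$\|\mathbf w\|^2\le\max\{1,\tau\}\operatorname{tr}\mathbf X.$$

In particular, SDR is exact when $\rho\le1/\sqrt2$.

The multiplier $t$ can be found by bisection. This gives a $(1+\epsilon)\max\{1,\tau\}$-approximation in time polynomial in the input size and $\log(1/\epsilon)$, matching Claim 1. The same constant is the worst-case gap of the relaxation.

**Claim 3:** Let $\rho\in(1/\sqrt2,1)$ and $N\ge2$. The supremum of $\beta(\mathcal Q)/\beta(\mathcal Q_r)$ over instances of radius $\rho$ equals $\tau$. Over those with equal targets, it is at least

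$$\frac{\tau}{\big(1+\rho\sqrt{1-\rho^2}\big)^2}.$$

Both claims are proved in Appendix II.

*Remark 1:* Figure 6 of [1] shows no gap when the real and imaginary parts of the channel entries are uniform on $[0,1]$. Suppose that these parts are independent, and let every entry of the unnormalized $\mathbf u$ be $(1+j)/2$. Then $\|\mathbf h_i-\mathbf u\|^2$ is a sum of $2N$ independent variables in $[0,1/4]$ and has mean $N/6$, while $\|\mathbf u\|^2/2=N/4$. By Hoeffding's inequality and Claim 2, SDR is exact with probability at least $1-Me^{-N/9}$. This establishes the observed behavior for large arrays, though the estimate is vacuous at the sizes simulated in [1].

## IV. Max-Min Fair Beamforming

The fair design problem is

$$\mathcal F:\qquad\max_{\|\mathbf w\|\le1}\ \min_i|\mathbf h_i^H\mathbf w|^2.$$

Up to a scaling of $\mathbf w$, this is $\mathcal Q$ with equal targets, and approximation ratios carry over unchanged.

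For unrestricted channels, unequal targets can be absorbed into the $\mathbf h_i$ [1, Claim 3]. That operation can move channels out of the ball, so Claim 1 says nothing about $\mathcal F$. A different reduction, given in Appendix III, shows that exact solution becomes hard at the same radius.

**Claim 4:** Fix $\rho\in(1/\sqrt2,1)$. Problem $\mathcal Q$ is NP-hard on instances of radius $\rho$ with equal targets. Unless P = NP, these instances admit no $(1+\epsilon)$-approximation in time polynomial in the input size and $\log(1/\epsilon)$.

Polynomial dependence on $1/\epsilon$ is achievable, as we show next. By Claim 3, this requires going beyond the SDR bound.

## V. Algorithm

For any instance with nonzero channels, let

$$R:=\beta(\mathcal Q)\,\max_i\frac{\|\mathbf h_i\|^2}{c_i}\ \ge1.$$

**Claim 5:** For every $\epsilon\in(0,1]$, the algorithm in Table II returns a $(1+\epsilon)$-approximation of $\mathcal Q$. It is deterministic, does not need to know $R$, and runs in time $(2/\epsilon)^{O(R)}$ times a polynomial in the input size.

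In an instance of radius $\rho$, we have $|\mathbf h_i^H\mathbf u|\ge1-\rho$ and $\|\mathbf h_i\|\le1+\rho$. Hence

$$R\le\frac{\max_ic_i}{\min_ic_i}\left(\frac{1+\rho}{1-\rho}\right)^2.$$

**Corollary 1:** For every fixed $\rho<1$, Problem $\mathcal F$ on instances of radius $\rho$ has a fully polynomial-time approximation scheme. So does Problem $\mathcal Q$ when $\max_ic_i/\min_ic_i$ is bounded by a constant.

To describe the algorithm, divide each $\mathbf h_i$ by $\sqrt{c_i}$, and then rescale all channels together so that $\max_i\|\mathbf h_i\|=1$. The task becomes to maximize

$$G(\mathbf w):=\min_i\frac{|\mathbf h_i^H\mathbf w|^2}{\|\mathbf w\|^2},$$

whose maximum is $1/R$.

We relax $\mathbf w$ to a mean $\boldsymbol\mu$ and a second moment $\mathbf X$, in the compact convex set

$$\mathcal D:=\{(\boldsymbol\mu,\mathbf X):\mathbf X\succeq\boldsymbol\mu\boldsymbol\mu^H,\ \operatorname{tr}\mathbf X\le1\}.$$

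Given a *center* $\mathbf m\in\mathbb C^N$ and a *trial gain* $\gamma\in(0,1]$, put

$$\mathbf Y:=\mathbf X-\mathbf m\boldsymbol\mu^H-\boldsymbol\mu\mathbf m^H+\mathbf m\mathbf m^H,$$

$$\Psi(\boldsymbol\mu,\mathbf X):=\min_i\mathbf h_i^H\mathbf X\mathbf h_i+\gamma\operatorname{tr}\mathbf Y-2\lambda_1(\mathbf Y).$$

Since $\mathbf Y$ is affine in $(\boldsymbol\mu,\mathbf X)$, maximizing $\Psi$ over $\mathcal D$ is a semidefinite program.

For $\mathbf P\succeq\mathbf 0$ with $\operatorname{tr}\mathbf P=1$, let $\Psi_{\mathbf P}$ be $\Psi$ with $\lambda_1(\mathbf Y)$ replaced by $\operatorname{tr}(\mathbf P\mathbf Y)$. Then $\Psi=\min_{\mathbf P}\Psi_{\mathbf P}$, and the minimax theorem gives $\max_{\mathcal D}\Psi=\min_{\mathbf P}\max_{\mathcal D}\Psi_{\mathbf P}$. For $\eta>0$, solving the program and its dual to accuracy $\eta\gamma$ therefore yields $(\boldsymbol\mu,\mathbf X)\in\mathcal D$ and $\mathbf P$ with

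$$\max_{\mathcal D}\Psi_{\mathbf P}\le\Psi(\boldsymbol\mu,\mathbf X)+\eta\gamma.\tag{3}$$

Appendix IV shows that either outcome is useful. If $\Psi(\boldsymbol\mu,\mathbf X)>\gamma$, then $\boldsymbol\mu$ has gain above $\gamma$. Otherwise, provided $\gamma$ is slightly below the optimum, the leading eigenvectors of $\mathbf P$ indicate how to move $\mathbf m$ toward an optimal beamformer. The moves are taken from the finite sets

$$\mathcal N_k:=\big\{\mathbf a/\sqrt{8k}:\ \mathbf a\in(\mathbb Z+j\mathbb Z)^k,\ \|\mathbf a\|^2\le8k\big\}.$$

**TABLE II.** The approximation scheme.

> Set $\eta=\epsilon/4$. For $\gamma=1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, explore the tree with root $(\mathbf 0,1+\eta)$, processing each node $(\mathbf m,\Phi)$ as follows.
>
> 1. If $\Phi<\eta$, discard the node.
> 2. Compute $\boldsymbol\mu,\mathbf X,\mathbf P$ satisfying (3). If $\Psi(\boldsymbol\mu,\mathbf X)>\gamma$, return the smallest multiple of $\boldsymbol\mu$ feasible for $\mathcal Q$, and stop.
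> 3. Create the child $(\mathbf m,\Phi/2)$.
> 4. For each integer $1\le k\le\min\{N,2/\gamma\}$, let $\mathbf U_k$ hold the first $k$ vectors of an orthonormal eigenbasis of $\mathbf P$, in order of decreasing eigenvalue. For each $\mathbf v\in\mathcal N_k$, create the child
> $$\Big(\mathbf m+\tfrac14\sqrt{k\gamma\Phi}\;\mathbf U_k\mathbf v,\ \ \big(1-\tfrac{k\gamma}{16}\big)\Phi\Big).$$

For equal targets and constant $\epsilon$, the running time is $2^{O((1-\rho)^{-2})}$ times a fixed polynomial. Appendix I shows that the order of this exponent cannot be improved.

**Claim 6:** Assume the Exponential Time Hypothesis, and let $\rho$ be part of the input. No deterministic algorithm finds a $2$-approximation for all equal-target instances of radius $\rho$ in time $2^{o((1-\rho)^{-2})}$ times a fixed polynomial in the input size.

## VI. Frequency-Selective Channels

In the multipath model of [1, Sec. VI], the constraints are $\mathbf w^H\mathbf Q_i\mathbf w\ge c_i$, with $\mathbf Q_i\succeq\mathbf 0$ of arbitrary rank.

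The proof of Claim 2 needs only $\operatorname{tr}(\mathbf Q_i\mathbf J)\ge0$, that is, $\mathbf u^H\mathbf Q_i\mathbf u\ge(1-\rho^2)\operatorname{tr}\mathbf Q_i$. Thus SDR is exact whenever one common direction carries at least half of every receiver's channel energy.

Claim 5 also extends, with $\operatorname{tr}\mathbf Q_i$ replacing $\|\mathbf h_i\|^2$ in $R$. Its proof then uses the inequality $\operatorname{tr}(\mathbf Q_i\mathbf C)\le\lambda_1(\mathbf C)\operatorname{tr}\mathbf Q_i$.

## VII. Conclusions

For finitely many receivers in a ball, the radius $1/\sqrt2$ marks the limit of both guaranteed exactness of SDR and, unless P = NP, polynomial-time solvability. Beyond it, SDR has the best possible worst-case ratio for arbitrary targets, whereas the fair problem admits a fully polynomial-time approximation scheme at every fixed radius below one.

The constants in our analysis of the scheme are large, and we make no claim about its practical speed. Two questions remain open: the exact worst-case SDR gap for equal targets, and the best exponent of $1/\epsilon$ at a given radius.

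## Appendix I: Proofs of Claims 1 and 6

We reduce from One-in-Three 3SAT, which is NP-complete [13]. For each variable $x$, add the two-literal clause $(x,\bar x)$. Call an assignment *valid* if every clause has exactly one true literal.

**A set of vertices and cells.** For each clause $(\ell_1,\dots,\ell_k)$, where $k\in\{2,3\}$, take a copy of $\mathbb Z_4^k$. Its *cells* are the sets $\mathbf a+\{0,1\}^k$. Glue the copies as follows:

- For $s=0,1,2,3$, identify $(s,\dots,s)$ with a common vertex $r_s$.
- For $s=1,2,3$, identify $s\mathbf e_i$ with a vertex $(\ell_i,s)$ shared by all occurrences of that literal.

Let $V$ be the resulting vertex set, and let $n=|V|-4$. Both $n$ and the number of cells are linear in the number of variables and clauses.

**Lemma 1:**

(a) If a valid assignment exists, there is an $f:V\to\{\pm1,\pm j\}$ with $f(r_s)=j^s$ such that every convex combination of the values on a cell has modulus at least $1/\sqrt2$.

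(b) Suppose that no valid assignment exists. If $f:V\to\mathbb C$ is such that the convex hull of the values on each cell avoids $0$, then the closed polygon $f(r_0),\dots,f(r_3)$ has winding number zero about $0$.

*Proof:* (a) On the copy for a clause whose true literal is $\ell_i$, set $f(\mathbf a)=j^{a_i}$. This respects the gluing: $f(r_s)=j^s$, and $f(\ell,s)$ is $j^s$ for true $\ell$ and $1$ for false $\ell$. Each cell receives two adjacent fourth roots of unity.

(b) On each copy, multilinear interpolation extends $f$ to a continuous map $(\mathbb R/4\mathbb Z)^k\to\mathbb C\setminus\{0\}$. Let $d_\ell$ be the winding number along the coordinate circle of literal $\ell$. It does not depend on the clause. The image of this circle consists of four segments avoiding $0$, each subtending an angle smaller than $\pi$. Hence $|d_\ell|\le1$. Likewise, the winding number $d$ of the polygon satisfies $|d|\le1$.

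Each of the four steps of the diagonal loop is mapped into a convex set avoiding $0$. The image of this loop is therefore homotopic to the polygon in $\mathbb C\setminus\{0\}$. On a torus, the diagonal loop is homotopic to the concatenation of the coordinate circles. Thus

$$d_{\ell_1}+\dots+d_{\ell_k}=d\quad\text{for every clause.}$$

If $d=\pm1$, the clauses $(x,\bar x)$ force $\{d_x,d_{\bar x}\}=\{0,d\}$. Declaring $\ell$ true when $d_\ell=d$ then gives a valid assignment. So $d=0$. □

**The beamforming instance.** Take rational parameters $\kappa,D\ge1$, and let $K=32\lceil D+\kappa\rceil$. Use antennas $0$ and $1$, and one further antenna for each vertex other than the $r_s$. Set $\mathbf u=\mathbf e_0$ and

$$\mathbf g_{r_s}=\mathbf e_0+\kappa(-j)^s\mathbf e_1,\qquad\mathbf g_v=D\big(\mathbf e_0+\tfrac12\mathbf e_v\big)\quad\text{for the other }v\in V.$$

Impose two kinds of constraints:

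1. $|\mathbf g_{r_s}^H\mathbf w|\ge1$ for $s=0,1,2,3$.
2. $|\mathbf g^H\mathbf w|\ge1/2$ whenever $\mathbf g$ is a convex combination of three vectors $\mathbf g_v$ from one cell, with weights that are multiples of $1/K$.

There are $O(nK^2)$ constraints.

If a valid assignment exists, take $f$ from Lemma 1(a), and set $w_0=0$, $w_1=1/\kappa$, $w_v=2f(v)/D$. Then $\mathbf g_v^H\mathbf w=f(v)$ for all $v\in V$. All constraints hold, and

$$\|\mathbf w\|^2=\kappa^{-2}+4n/D^2.\tag{4}$$

If no valid assignment exists, we show that $\beta(\mathcal Q)\ge1$. Let $\mathbf w$ be feasible with $\|\mathbf w\|\le1$, and put $f(v)=\mathbf g_v^H\mathbf w$, so that $|f(v)|\le2(D+\kappa)$.

Suppose that $0$ lay in the convex hull of the values on a cell. By Carathéodory's theorem, it would be a convex combination of three of them. Rounding the weights to multiples of $1/K$ changes them by at most $4/K$ in total. Some constraint of the second kind would then have response at most $8(D+\kappa)/K\le1/4$, a contradiction.

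Lemma 1(b) therefore applies. The points $f(r_s)=w_0+\kappa j^sw_1$ form a square with center $w_0$, circumradius $a=\kappa|w_1|$, and inradius $a/\sqrt2$. Its winding number is zero, so $|w_0|\ge a/\sqrt2$. If $a>0$, one of the numbers $\kappa j^sw_1$ makes an angle of at least $3\pi/4$ with $w_0$. For that $s$,

$$1\le|f(r_s)|^2\le|w_0|^2+a^2-\sqrt2\,a|w_0|\le|w_0|^2.$$

If $a=0$, then $|w_0|\ge1$ directly. Hence $\beta(\mathcal Q)\ge1$.

*Proof of Claim 1:* Decreasing $\rho$ slightly, we may assume it is rational. Choose a rational $\kappa>0$ with $\alpha<\kappa^2\le\tau$, and an integer $D=O(\sqrt n)$ that makes (4) smaller than $1/\alpha$.

Every constraint vector has the form $g_0(\mathbf u+\mathbf y)$, with $g_0>0$, $\mathbf y\perp\mathbf u$ and $\|\mathbf y\|\le\kappa$. Multiply both sides of its constraint by $(1-\rho^2)/g_0$. By (2), this gives an equivalent instance of radius $\rho$. An $\alpha$-approximation has power below $1$ exactly when a valid assignment exists. □

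*Proof of Claim 6:* Let $q=34\lceil\sqrt n\rceil$, $\rho=1-1/q$, $D=1/(1-\rho^2)$, and $\kappa=4$. Then $q/2\le D\le q$ and $\tau=D-1\ge\kappa^2$.

Raise the threshold in the constraints of the second kind from $1/2$ to $1$, and multiply every constraint by $1-\rho^2$. The targets are now equal. The vectors $(1-\rho^2)\mathbf g_{r_s}$ lie in the ball by (2). So do the vectors $(1-\rho^2)\mathbf g_v=\mathbf e_0+\mathbf e_v/2$, and hence all the convex combinations.

Without a valid assignment, we still have $\beta(\mathcal Q)\ge1$. With one, $\sqrt2$ times the beamformer in (4) is feasible, and its power is at most $1/8+32n/q^2<1/4$. A $2$-approximation distinguishes the two cases.

The hypothesized algorithm would thus decide One-in-Three 3SAT in time $2^{o(n)}$. A 3SAT clause $a\vee b\vee c$ can be replaced by the one-in-three clauses $(\bar a,y_1,y_2)$, $(b,y_2,y_3)$, $(\bar c,y_3,y_4)$, with new variables $y_i$. So 3SAT would be solvable in time subexponential in its number of variables and clauses. By the sparsification lemma [14], this contradicts the Exponential Time Hypothesis. □

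## Appendix II: Proofs of Claims 2 and 3

*Proof of Claim 2:* At $t=0$, we have $\lambda_2(\mathbf X+t\mathbf J)\ge0$. At $t=\lambda_1(\mathbf X)$, we have $\mathbf X+t\mathbf J\preceq t(1+\tau)\mathbf u\mathbf u^H$, so $\lambda_2(\mathbf X+t\mathbf J)\le0$. Continuity supplies the required $t$.

For this $t$, every eigenvalue but the first is nonpositive, so $\mathbf w\mathbf w^H\succeq\mathbf X+t\mathbf J$. Consequently

$$|\mathbf h_i^H\mathbf w|^2\ge\mathbf h_i^H\mathbf X\mathbf h_i+t\,\mathbf h_i^H\mathbf J\mathbf h_i\ge c_i.$$

By Ky Fan's maximum principle, $\lambda_1+\lambda_2$ is subadditive on Hermitian matrices. The two largest eigenvalues of $\mathbf J$ are $\tau$ and $-1$. Therefore

$$\|\mathbf w\|^2=(\lambda_1+\lambda_2)(\mathbf X+t\mathbf J)\le\operatorname{tr}\mathbf X+t(\tau-1)\le\max\{1,\tau\}\operatorname{tr}\mathbf X.\qquad\square$$

If bisection is stopped when $-\delta\le\lambda_2(\mathbf X+t\mathbf J)\le0$, the same argument gives a feasible $\mathbf w$ and increases the power bound by at most $\delta$.

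*Proof of Claim 3:* Claim 2 gives the upper bound. For the lower bounds, padding with zeros lets us take $N=2$, with $\mathbf u=\mathbf e_0$. For $D\ge1$, consider the constraints $|\mathbf g^H\mathbf w|\ge1$ for all

$$\mathbf g=(1-t)\big(\mathbf e_0+\sqrt\tau e^{j\phi}\mathbf e_1\big)+tD\mathbf e_0,\qquad t\in[0,1],\quad\phi\in\mathbb R.$$

Put $p=1/D$, $q=1/\sqrt\tau$, and $\mathbf X=(p+q)\operatorname{diag}(p,q)$. By the Cauchy–Schwarz inequality,

$$\mathbf g^H\mathbf X\mathbf g\ge(p+q)\left(\frac{t^2}p+\frac{(1-t)^2}q\right)\ge1.$$

So every finite subfamily has $\beta(\mathcal Q_r)\le(p+q)^2$.

Now let $\mathbf w$ satisfy all the constraints. For a suitable $\phi$,

$$|\mathbf g^H\mathbf w|=\big|(1-t)(|w_0|-\sqrt\tau|w_1|)+tD|w_0|\big|.$$

This vanishes for some $t\in[0,1]$ unless $|w_0|>\sqrt\tau|w_1|$. Taking $t=0$ then gives $|w_0|\ge1$. By compactness of $\{\|\mathbf w\|^2\le b\}$, for each $b<1$ some finite subfamily has $\beta(\mathcal Q)>b$. The supremum of the ratios is therefore at least $\tau/(1+\sqrt\tau/D)^2$.

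With arbitrary targets, (2) lets us rescale each constraint into the ball, and we let $D\to\infty$. For equal targets, take $D=1/(1-\rho^2)$ and multiply every constraint by $1-\rho^2$. The resulting channels lie in the ball by (2) and convexity, and $\sqrt\tau/D=\rho\sqrt{1-\rho^2}$. □

## Appendix III: Proof of Claim 4

We reduce from Partition [13]: given positive integers $a_1,\dots,a_n$ with sum $A$, decide whether $\sum_ka_k(2s_k-1)=0$ for some $\mathbf s\in\{0,1\}^n$.

**A system with one nonconvex inequality.** For real variables $x,\mathbf s,\mathbf p$, define

$$t_k=\sum_{l>k}4^{k-l}s_l,\qquad L=\sum_{k=1}^n16^{-k}(s_k+2p_k).$$

Consider the linear conditions

$$\begin{gathered}0\le s_k\le1,\qquad p_k\ge0,\qquad p_k\ge t_k-\tfrac13(1-s_k)\qquad(k=1,\dots,n),\\ x=\sum_k4^{-k}s_k,\qquad\sum_ka_k(2s_k-1)=0.\end{gathered}\tag{5}$$

**Lemma 2:** If a partition exists, (5) has a solution with $L=x^2$, $0\le x\le1/3$, and all $s_k,p_k\in[0,1]$. Conversely, let $0\le\delta<1/(51\cdot16^nA)$. If each condition in (5), and the inequality $L\le x^2$, holds up to an additive error $\delta$, then a partition exists.

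*Proof:* First take any $\mathbf s\in[0,1]^n$, and set $x=\sum_k4^{-k}s_k$ and $p_k=\max\{0,t_k-(1-s_k)/3\}$. Then $x,t_k\in[0,1/3]$, and

$$x^2=\sum_k16^{-k}(s_k^2+2s_kt_k).$$

We claim that $s_kt_k-p_k\le s_k(1-s_k)/3$. This is immediate if $t_k\le(1-s_k)/3$. Otherwise the left side equals $(1-s_k)(1/3-t_k)$, and $1/3-t_k\le s_k/3$. It follows that

$$L-x^2\ge\frac13\sum_k16^{-k}s_k(1-s_k).\tag{6}$$

For binary $\mathbf s$, we have $p_k=s_kt_k$ and hence $L=x^2$. This proves the first assertion.

For the converse, clip each $s_k$ to $\tilde s_k\in[0,1]$, and form $\tilde x,\tilde p_k,\tilde L$ from $\tilde{\mathbf s}$ as above. Then

$$|s_k-\tilde s_k|\le\delta,\qquad|x-\tilde x|\le2\delta,\qquad\tilde p_k\le p_k+2\delta.$$

These bounds give $x^2\le\tilde x^2+2\delta$ and $\tilde L\le L+\delta$, so $\tilde L-\tilde x^2\le4\delta$. By (6), $\tilde s_k(1-\tilde s_k)\le12\cdot16^n\delta$. Thus each $s_k$ is within $25\cdot16^n\delta$ of some $b_k\in\{0,1\}$. The integer $\sum_ka_k(2b_k-1)$ has modulus at most $\delta+50\cdot16^nA\delta<1$, and so is zero. □

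**Embedding the system in the ball.** We may assume that $\rho$ is rational. Fix a rational $\kappa>0$ with $1<\kappa^2<\min\{2,\tau\}$, and let $\omega=\kappa^2-1$. Take $N=2n+2$ and $\mathbf u=\mathbf e_0$.

By the strict form of (2), there is a constant $d_0\in(0,1]$, depending only on $\rho$ and $\kappa$, with the following property. If $\mathbf g$ is within distance $d_0$ of $\mathbf e_0$ or of $\mathbf e_0\pm j\kappa\mathbf e_1$, then $(1-\rho^2)\mathbf g$ lies in the ball.

Let $\boldsymbol\xi\in\mathbb C^{2n+1}$ have real part $(x,\mathbf s,\mathbf p)$, and extend $L$ complex-linearly. Write (5) as a list of inequalities $\operatorname{Re}\ell(\boldsymbol\xi)\ge0$, where each $\ell$ is affine with real coefficients and each equation contributes two inequalities. Append the functions $\ell(\boldsymbol\xi)=\pm j\xi_1$ to the list.

Let $\Lambda$ be one plus the largest sum of moduli of coefficients, including the constant term, among $L$ and the listed functions. Choose a positive rational $\nu$ of polynomial bit length with

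$$8n\nu\le\omega,\qquad\Lambda\nu\le d_0,\qquad\nu<\frac1{102\cdot16^nA}.$$

Parametrize beamformers with $w_0\ne0$ by

$$\mathbf w=w_0(1,\mathbf z),\qquad z_1=\nu^4\xi_1,\qquad z_k=\nu^5\xi_k\quad(k\ge2).$$

An affine function $r(\mathbf z)$ specifies a vector $\mathbf g$ through $\mathbf g^H\mathbf w=w_0r(\mathbf z)$. We impose $|\mathbf g^H\mathbf w|\ge1$ for the functions

$$\begin{aligned}r_0&=1+\nu^8,\\ r_\ell&=1+\nu^6\big(\ell(\boldsymbol\xi)+\nu\big)\quad\text{for each listed }\ell,\\ r_\pm&=1\pm j\kappa\nu^4\xi_1+\tfrac12\omega\nu^8\big(\nu-L(\boldsymbol\xi)\big).\end{aligned}$$

Each resulting $\mathbf g$ is within $\Lambda\nu$ of $\mathbf e_0$ or of $\mathbf e_0\pm j\kappa\mathbf e_1$. Multiplying all constraints by $1-\rho^2$ therefore gives an instance of radius $\rho$ with equal targets.

**If a partition exists, then $\beta(\mathcal Q)\le1$.** Take the real $\boldsymbol\xi$ from Lemma 2. Then

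$$\|\mathbf z\|^2\le\nu^8(x^2+2n\nu^2)\le\nu^8(x^2+\omega\nu)\le\nu^8.$$

We have $|r_0|^2\ge1+\nu^8$ and $|r_\ell|^2\ge(1+\nu^7)^2$. Since $L=x^2$, we also have

$$|r_\pm|^2\ge1+\omega\nu^8(\nu-x^2)+\kappa^2\nu^8x^2=1+\nu^8(x^2+\omega\nu).$$

Every $|r|^2$ is thus at least $1+\|\mathbf z\|^2$. The choice $w_0=(1+\|\mathbf z\|^2)^{-1/2}$ gives a feasible unit vector.

**If $\beta(\mathcal Q)\le1+\nu^{10}$, then a partition exists.** Take a feasible $\mathbf w$ of at most this power. The constraint for $r_0$ forces $w_0\ne0$, and every $r$ satisfies

$$(1+\nu^{10})|r|^2\ge1+\|\mathbf z\|^2.$$

For $r_0$, this gives $\|\mathbf z\|^2\le4\nu^8$. Hence $|\xi_k|\le2/\nu$ for all $k$, and both $|\ell(\boldsymbol\xi)+\nu|$ and $|\nu-L(\boldsymbol\xi)|$ are at most $2\Lambda/\nu$. It also follows that every $r$ satisfies

$$|r|^2\ge1+\|\mathbf z\|^2-2\nu^{10}.\tag{7}$$

Expanding (7) for $r_\ell$, and using $\Lambda\nu\le1$, gives

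$$\operatorname{Re}\ell(\boldsymbol\xi)\ge-\nu-2\Lambda^2\nu^4-\nu^4\ge-2\nu.$$

So (5) holds up to an error $2\nu$, and $|\operatorname{Im}\xi_1|\le2\nu$.

Next, average (7) over $r_+$ and $r_-$. The cross terms involving $\pm j\kappa\nu^4\xi_1$ cancel, and we obtain

$$1+\omega\nu^8(\nu-\operatorname{Re}L)+\omega^2\Lambda^2\nu^{14}+\kappa^2\nu^8|\xi_1|^2\ge1+\nu^8|\xi_1|^2-2\nu^{10}.$$

Rearranging and dividing by $\omega\nu^8$ yields

$$\operatorname{Re}L\le|\xi_1|^2+\nu+\nu^4+2\nu^2/\omega\le x^2+2\nu.$$

The last step uses $|\xi_1|^2\le x^2+4\nu^2$ and $\nu\le\omega/8$. Lemma 2, with $\delta=2\nu$, now gives a partition.

Since $\log(1/\nu)$ is polynomial in the input size, both assertions of Claim 4 follow. □

## Appendix IV: Proof of Claim 5

**A successful node gives a good beamformer.** For $(\boldsymbol\mu,\mathbf X)\in\mathcal D$, let $\mathbf C=\mathbf X-\boldsymbol\mu\boldsymbol\mu^H\succeq\mathbf 0$ and $\lambda=\lambda_1(\mathbf Y)$. Since

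$$\mathbf Y=\mathbf C+(\boldsymbol\mu-\mathbf m)(\boldsymbol\mu-\mathbf m)^H,$$

both $\lambda_1(\mathbf C)$ and $\|\boldsymbol\mu-\mathbf m\|^2$ are at most $\lambda$. Using $\|\mathbf h_i\|\le1$, we get

$$|\mathbf h_i^H\boldsymbol\mu|^2\ge\mathbf h_i^H\mathbf X\mathbf h_i-\lambda,\qquad\|\boldsymbol\mu\|^2=\operatorname{tr}\mathbf X-\operatorname{tr}\mathbf C\le1-\operatorname{tr}\mathbf Y+\lambda.$$

As $\gamma\le1$, it follows that

$$\min_i|\mathbf h_i^H\boldsymbol\mu|^2-\gamma\|\boldsymbol\mu\|^2\ge\Psi(\boldsymbol\mu,\mathbf X)-\gamma.$$

So whenever Step 2 stops, $\boldsymbol\mu\ne\mathbf 0$ and $G(\boldsymbol\mu)>\gamma$.

**Each tree is small.** Comparing a Gaussian sum with its integral gives

$$|\mathcal N_k|\le e^k\Big(\sum_{a\in\mathbb Z}e^{-a^2/8}\Big)^{2k}\le e^k\big(1+\sqrt{8\pi}\big)^{2k}\le100^k.$$

Give weight $1$ to the edge created in Step 3, and weight $k$ to the edges created for $k$ in Step 4. A node has at most $101^k$ outgoing edges of weight $k$, and each multiplies $\Phi$ by at most $e^{-k\gamma/16}$. The path to a node that is not discarded therefore has total weight at most

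$$W_0=\frac{16}\gamma\ln\Big(1+\frac1\eta\Big).$$

An integer $W$ has at most $2^W$ compositions, so at most $202^W$ paths have weight $W$. The number of nodes that reach Step 2 is thus at most

$$2\cdot202^{W_0}\le2(1+1/\eta)^{85/\gamma}.\tag{8}$$

**The search succeeds if $(1+2\eta)\gamma\le1/R$.** Fix a unit vector $\mathbf w_\star$ with $G(\mathbf w_\star)=1/R$. Call a node $(\mathbf m,\Phi)$ *good* if

$$\eta+\|\mathbf w_\star-\mathbf m\|^2\le\Phi.$$

The root is good, and good nodes are never discarded. The tree is finite, so it suffices to show that a good node at which Step 2 does not stop has a good child.

Write $\mathbf z=\mathbf w_\star-\mathbf m$. If $\eta+\|\mathbf z\|^2\le\Phi/2$, the child from Step 3 is good. Assume therefore that $\eta+\|\mathbf z\|^2>\Phi/2$.

Since Step 2 did not stop, (3) gives $\Psi_{\mathbf P}\le(1+\eta)\gamma$ throughout $\mathcal D$. At the point $(\mathbf w_\star,\mathbf w_\star\mathbf w_\star^H)$, we have $\mathbf Y=\mathbf z\mathbf z^H$, and this inequality reads

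$$\frac1R+\gamma\|\mathbf z\|^2-2\mathbf z^H\mathbf P\mathbf z\le(1+\eta)\gamma.$$

Hence

$$\mathbf z^H\mathbf P\mathbf z\ge\frac\gamma2\big(\eta+\|\mathbf z\|^2\big).\tag{9}$$

Let $p_1\ge\dots\ge p_N$ be the eigenvalues of $\mathbf P$, and put $p_{N+1}=0$. Summation by parts gives

$$\mathbf z^H\mathbf P\mathbf z=\sum_{k=1}^Nk(p_k-p_{k+1})\frac{\|\mathbf U_k^H\mathbf z\|^2}k,\qquad\sum_{k=1}^Nk(p_k-p_{k+1})=1.$$

By (9), some $k$ satisfies

$$\|\mathbf U_k^H\mathbf z\|^2\ge\frac{k\gamma}2\big(\eta+\|\mathbf z\|^2\big)\ge\frac{k\gamma\Phi}4.$$

The left side is at most $\|\mathbf z\|^2$, so $k\le2/\gamma$, and Step 4 considers this $k$.

Round the $2k$ real coordinates of the unit vector $\mathbf U_k^H\mathbf z/\|\mathbf U_k^H\mathbf z\|$ toward zero, to multiples of $1/\sqrt{8k}$. This produces a $\mathbf v\in\mathcal N_k$ within distance $1/2$ of that vector. With $s=\frac14\sqrt{k\gamma\Phi}$, we obtain

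$$\operatorname{Re}\big(\mathbf v^H\mathbf U_k^H\mathbf z\big)\ge\tfrac12\|\mathbf U_k^H\mathbf z\|\ge s.$$

Since $\|\mathbf v\|\le1$,

$$\eta+\|\mathbf z-s\mathbf U_k\mathbf v\|^2\le\eta+\|\mathbf z\|^2-s^2\le\Big(1-\frac{k\gamma}{16}\Big)\Phi.$$

The corresponding child is good.

**Accuracy and running time.** The algorithm stops no later than the first trial gain with $(1+2\eta)\gamma\le1/R$. Every trial gain that it uses therefore satisfies

$$\gamma>\frac1{(1+\eta)(1+2\eta)R}\ge\frac1{(1+\epsilon)R}.$$

The output is thus a $(1+\epsilon)$-approximation.

There are $O(\epsilon^{-1}\log(2R))$ trial gains. For each, (8) bounds the number of semidefinite programs by $2(1+4/\epsilon)^{170R}$, and every node has $2^{O(R)}$ children. This gives the stated running time.

Finally, exact arithmetic is unnecessary. Replacing $16$ by $32$ in the update of $\Phi$ only doubles the exponent in (8), and leaves a slack of at least $\gamma\eta/32$ in the inequality for the good child. This slack absorbs the errors from computing the eigendecompositions and centers to polynomially many bits. □
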